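# Sharp Limits on Contextual Curvature Gain in Safety-Critical Control with Finitely Many Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Li's penalized predictive control, observing a context tightens the safety bound by raising the barrier curvature of a learned feasibility density. We determine how much curvature a context with $k$ values can add, when the gain must hold in every context and every direction on a ball of radius $r$ in $\mathbb R^m$. If Li's identifiable-regime condition holds at every context, the largest gain has order $m(k^{1/m}-1)^2/r^2$ for all $k\ge 2m+1$. Without that condition it has order $m(k^{2/m}-1)/r^2$ for all $k\ge (m+1)^2$. A gain of $1/r^2$ takes $e^{\Theta(\sqrt m)}$ contexts under the condition, and only $m^{1+o(1)}$ without it. The main step is a dimension-free theorem on log-sum-exp functions with $k$ terms and arbitrary coefficients. At some point of norm at most $\sqrt{2\ln k}$, the Hessian has trace $O(\ln k)$ on a subspace of codimension at most $\ln k$.

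## I. Introduction

A controller that sees its constraints only through samples from a world model has to plan against a learned substitute for them. In the framework of Li [1], a Simulator fits a feasibility density $p$, and a Planner minimizes a task cost plus the penalty $-\beta\ln p(u)$. The safety bound [1, Thm. 4] is the sum of a set-approximation term and a residual $G_c/(\beta\kappa)$. Here $G_c$ bounds the cost gradient, and the *barrier curvature* $\kappa$ is the least curvature of $-\ln p$ on the learned feasible set.

Context acts on this residual through $\kappa$. Under an identifiable-regime condition, [1, Thm. 5] shows that conditioning on the context raises $\kappa$ by at least $\sigma^2$, the least eigenvalue of the posterior covariance of the conditional scores. The theorem does not say how large $\sigma^2$ can be. This matters when the context is a label, such as the four obstacle layouts in the experiments of [1], or a message with a limited number of bits.

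*How much barrier curvature can $k$ contexts provide, and what does the identifiable-regime condition cost?*

We answer both parts up to absolute constants. The gain is required in every context and direction on a ball of radius $r$, and the condition, when imposed, is imposed at every context. The largest possible gains have the following orders.

| Number of contexts | With the condition | Without it |
|---|---|---|
| $k\le m$ | $0$ | $0$ |
| $(m+1)^2\le k\le e^m$ | $(\ln k)^2/(mr^2)$ | $(\ln k)/r^2$ |
| $k\ge\max\{e^m,(m+1)^2\}$ | $mk^{2/m}/r^2$ | $mk^{2/m}/r^2$ |

*1) Density-Based Control:* Penalized predictive control originates in [2], and Kharitenko et al. [3] use learned scores to optimize over data manifolds. The comparison between conditional and marginal curvature is due to Li [1]. We supply upper limits for that comparison and models that attain them.

*2) Curvature of Log-Partition Functions:* Under the condition, the gain is the strong convexity modulus of a log-sum-exp function. Local lower bounds on such moduli are known [4], as is the near-optimal smoothness of log-sum-exp [5]. Softmax partitions of a Gaussian into log-concave pieces appear in [6].

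The closest earlier results are those of Eldan [7], [8], who decomposes a measure into tilts with small covariance. Those tilts are driven by Gaussian noise in all $m$ directions. We need a single linear tilt whose norm does not grow with $m$. A standard entropy argument gives $\sigma^2r^2=O(\ln k)$ for $k\le e^m$, and we know of no earlier bound that improves on it for arbitrary coefficients. Our bound is smaller by a factor of order $m/\ln k$.

*3) Gaussian Comparison Methods:* Our proof borrows four ideas.

- Mean-field approximation is used in the spirit of [7], [8].
- Passing to sections that increase Gaussian measure resembles the recentering procedure of Dadush et al. [9].
- Splitting a martingale to compare it with a Gaussian is due to Maurey, as presented by Eldan and Lehec [10]. Bizeul and Klartag [11] use such a comparison in the direction we need.
- Following estimation error across all noise levels is the method of Zadik's proof of the majorizing measure theorem [12].

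The estimates we derive with these ideas have errors controlled by $\ln k$ alone.

**The paper makes three contributions.**

*First*, Theorem 1 shows that every log-sum-exp function has a point near the origin where its Hessian has small trace outside a few directions.

*Second*, Theorem 2 combines this with a lattice construction to give the optimal order of the gain in the identifiable regime, for every $k\ge2m+1$.

*Third*, Theorem 3 gives the optimal order without the condition for $k\ge(m+1)^2$, and the exact leading constant when $\ln m\ll\ln k\ll m$. The construction replaces softmax weights by normalized sigmoids. Corollary 1 translates both results into the number of contexts needed to halve the residual of [1].

## II. Problem Formulation

We fix one time step and work directly with the densities given to the Planner, however they were learned.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. We take $k\ge2$ and write $\ell=\ln k$. The mean of a measure $\nu$ is $\bar\nu$. Mutual information is $\mathsf I$ and entropy is $\mathsf H$, both in nats. The orthogonal projection onto a subspace $E$ is $P_E$, and $\|\cdot\|_F$ is the Frobenius norm.

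### A. Contexts and Curvature

**Definition 1 (Context Model).** Let $\mathcal B\subset\mathbb R^m$ be a closed ball of radius $r$. A *$k$-context model* consists of at most $k$ probability densities $p_j$, positive and $C^2$ near $\mathcal B$, with prior probabilities $\pi_j>0$. Its marginal is $p=\sum_j\pi_jp_j$, and its posterior weights are $w_j=\pi_jp_j/p$.

Write $\mathcal I_j=-\nabla^2\ln p_j$ and $\mathcal I=-\nabla^2\ln p$. Let $\kappa_j$ and $\kappa_{\rm marg}$ be their least eigenvalues over $\mathcal B$, and let $\Lambda_{\rm marg}$ be the largest eigenvalue of $\mathcal I$ over $\mathcal B$.

**Definition 2 (Curvature Gain).** The gain of a model is
$$
\Delta=\min_j\min_{u\in\mathcal B}\lambda_{\min}\big(\mathcal I_j(u)-\mathcal I(u)\big).
$$

Since $\mathcal I_j-\mathcal I=-\nabla^2\ln w_j$, a positive gain means that every $w_j$ is $\Delta$-strongly log-concave on $\mathcal B$. Weyl's inequality gives
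$$
\kappa_{\rm marg}+\Delta\le\min_j\kappa_j\le\Lambda_{\rm marg}+\Delta. \tag{1}
$$
So $\Delta$ is exactly the worst-context increase in barrier curvature when the marginal is uniform or isotropic Gaussian on $\mathcal B$. The minimum over contexts is essential. The weights $w_1=\frac12e^{-a\|u\|^2}$ and $w_2=1-w_1$ give one context arbitrarily large curvature at the expense of the other.

Let $\Sigma(u)$ be the covariance of the scores $\nabla\ln p_j(u)$ under the weights $w_j(u)$, and let $\sigma^2=\min_{\mathcal B}\lambda_{\min}(\Sigma)$. The mixture-Hessian identity [1, Prop. 3] reads
$$
\sum_jw_j(\mathcal I_j-\mathcal I)=\Sigma. \tag{2}
$$

**Assumption 1 (Identifiable Regime).** For every context $j$, we have $\sum_iw_i\mathcal I_i=\mathcal I_j$ on $\mathcal B$.

Li's theorem assumes this equality at the current context. Assumption 1 says that it holds whichever context occurs. It is satisfied, for example, when the $p_j$ are Gaussians with a common covariance.

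**Problem $\mathcal P$ (Largest Gain).** Determine $\Gamma(m,k)$, the supremum of $r^2\Delta$ over $k$-context models, and $\Gamma_{\rm id}(m,k)$, the same supremum under Assumption 1.

Neither quantity depends on the center or radius of $\mathcal B$, and $0\le\Gamma_{\rm id}\le\Gamma$. The learned feasible set of [1] contains a ball of radius $r_\alpha$, so our upper bounds apply there with $r=r_\alpha$.

### B. Standard Tools

Besides Itô calculus, we use four published results.

**(T1)** Let $\gamma$ be the standard Gaussian measure and $\nu=e^{-V}\gamma$ a probability measure with $V$ finite and convex. Then the Brenier map $T$ from $\gamma$ to $\nu$ is a $1$-Lipschitz gradient of a convex function [13]. It satisfies the change-of-variables formula almost everywhere.

**(T2)** A $\lambda$-strongly log-concave probability measure $\mu$ on a convex set has covariance at most $I/\lambda$ [14]. Applying this to its exponential tilts and using the variational formula for entropy gives $D_{KL}(\mu'\|\mu)\ge\frac\lambda2\|\bar\mu'-\bar\mu\|^2$.

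**(T3)** Let $Y_t=tX+B_t$, where $X$ takes finitely many values and $B$ is an independent standard Brownian motion. Put $x_t=\mathbb E[X\mid Y_{[0,t]}]$. Then $Y_t-\int_0^tx_s\,ds$ is a standard Brownian motion [15], and [16]
$$
\mathsf I(X;Y_{[0,t]})=\tfrac12\int_0^t\mathbb E\|X-x_s\|^2ds.
$$

**(T4)** Suppose $\mathbb E|Y|^n\le n!\,vb^{n-2}/2$ for all $n\ge2$. Then the average of $k$ independent copies of $Y$ differs from $\mathbb EY$ by more than $\epsilon$ with probability at most $2\exp(-k\epsilon^2/(2v+2b\epsilon))$ [17].

## III. Reduction to Sums of Log-Concave Functions

A *log-sum-exp function* is a function
$$
f(u)=\ln\sum_j e^{\langle a_j,u\rangle+b_j},\qquad a_j\in\mathbb R^m,\ b_j\in\mathbb R. \tag{3}
$$
Its Hessian at $u$ is the covariance of the $a_j$ under the softmax weights $e^{\langle a_j,u\rangle+b_j-f(u)}$.

**Proposition 1 (Reformulation).**

(a) Under Assumption 1, there is a function (3) with at most $k$ terms such that $\mathcal I_j-\mathcal I=\Sigma=\nabla^2f$ on $\mathcal B$. In particular, $\Delta=\sigma^2$.

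(b) Let $\phi_1,\dots,\phi_k$ be positive, $C^2$, log-concave functions on $\mathbb R^m$ with sum $F$. Every positive $C^2$ density $p$ is the marginal of a $k$-context model with $\mathcal I_j-\mathcal I\succeq\nabla^2\ln F$. If every $\ln\phi_j$ is affine, this model satisfies Assumption 1.

(c) If $k\le m$, then $\Gamma(m,k)=0$.

*Proof.* *(a)* All the $\mathcal I_j$ coincide, so each $\ln(\pi_jp_j/p_1)$ is affine on $\mathcal B$. Hence the $w_j$ are the softmax weights of some $f$, and $-\nabla^2\ln w_j=\nabla^2f$. Now use (2).

*(b)* Set $w_j=\phi_j/F$, $\pi_j=\int pw_j$ and $p_j=pw_j/\pi_j$. Then $\mathcal I_j-\mathcal I=\nabla^2\ln F-\nabla^2\ln\phi_j$.

*(c)* By (2), $\Delta I\preceq\Sigma$, and $\Sigma$ has rank at most $k-1<m$. ∎

## IV. The Identifiable Regime

By Proposition 1, we must find a point where a given function (3) has small curvature. Its slopes may be arbitrarily large, so there is no continuity estimate for the Hessian to start from. We select the point by a variational principle instead. In Sections IV-A to IV-C, $w(z)$ denotes the vector of softmax weights of $f$ at $z$.

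### A. A Mean-Field Point

For a probability vector $q$, write $\bar a_q=\sum_jq_ja_j$. For a linear subspace $E$ and $v\perp E$, let $\gamma_{E,v}=\mathcal N(v,P_E)$.

**Lemma 1 (Mean-Field Point).** Let $f$ have at most $k$ terms. There are a subspace $E$, a vector $v\perp E$, and a probability measure $\nu$ on $v+E$ such that, with $u=\bar\nu$ and $q=w(u)$:

(a) $\operatorname{codim}E\le\ell$, $\|u\|^2\le2\ell$, and $D_{KL}(\nu\|\gamma_{E,v})\le\ell$;

(b) $\nu$ has a positive log-concave density with respect to $\gamma_{E,v}$, and $\operatorname{Cov}(\nu)\succeq P_E/16$;

(c) for every probability vector $q'$ and every $\nu'$ with $D_{KL}(\nu'\|\nu)<\infty$,
$$
\langle\bar a_{q'}-\bar a_q,\ \bar\nu'-u\rangle\le D_{KL}(q'\|q)+D_{KL}(\nu'\|\nu). \tag{4}
$$

*Proof.* The function
$$
V_q(z):=D_{KL}(q\|w(z))=f(z)-\langle\bar a_q,z\rangle+\sum_jq_j(\ln q_j-b_j) \tag{5}
$$
is nonnegative and convex in $z$. Consider the free energy
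$$
\mathcal G(E,v,q,\nu)=\operatorname{codim}E+\tfrac12\|v\|^2+D_{KL}(\nu\|\gamma_{E,v})+\int V_q\,d\nu .
$$
Its minimum over $\nu$ is attained at $\nu\propto e^{-V_q}\gamma_{E,v}$ and equals
$$
\mathcal G_0(E,v,q)=\operatorname{codim}E+\tfrac12\|v\|^2-\ln\int e^{-V_q}d\gamma_{E,v}.
$$
For each value of $\dim E$, this is continuous and at least $\|v\|^2/2$. So $\mathcal G$ has a global minimizer $(E,v,q,\nu)$, which we fix.

*Part (a).* Some $j$ has $\int w_j\,d\gamma_{\mathbb R^m,0}\ge1/k$. Testing $\mathcal G_0$ with the whole space and the point mass at $j$ shows that the minimum is at most $\ell$. All four terms of $\mathcal G$ are nonnegative. By (T2), the second and third sum to at least $\frac12\|v\|^2+\frac12\|u-v\|^2=\frac12\|u\|^2$.

*Part (b).* Log-concavity follows from (5). Fix a unit vector $\theta\in E$. For $Z\sim\nu$, Fubini's theorem shows that $\langle Z,\theta\rangle$ has density
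$$
t\mapsto\frac1{\sqrt{2\pi}}\exp\Big(1+\mathcal G_0(E,v,q)-\mathcal G_0(E\cap\theta^\perp,v+t\theta,q)\Big).
$$
By minimality this is at most $e/\sqrt{2\pi}$. A density bounded by $M$ has variance at least $1/(12M^2)$. The variance is therefore at least $2\pi/(12e^2)>1/16$.

*Part (c).* Suppress $E$ and $v$. By (5),
$$
\int V_{q'}\,d\nu=D_{KL}(q'\|w(u))+\int f\,d\nu-f(u).
$$
Minimality forces $q=w(u)$, and then $\mathcal G(q',\nu)-\mathcal G(q,\nu)=D_{KL}(q'\|q)$. The form of $\nu$ gives $\mathcal G(q,\nu')-\mathcal G(q,\nu)=D_{KL}(\nu'\|\nu)$. The only term of $\mathcal G(q',\nu')$ involving both arguments is $-\langle\bar a_{q'},\bar\nu'\rangle$. Hence $\mathcal G(q',\nu')-\mathcal G(q,\nu)$ equals the right side of (4) minus the left side, and it is nonnegative. ∎

### B. Coupling with a Gaussian

To use (4), we need to move the mean of $\nu$ at a small entropy cost. The next lemma transfers this task to a Gaussian.

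**Lemma 2 (Gaussian Coupling).** Let $\gamma$ be a standard Gaussian measure, and let $\nu=e^{-V}\gamma$ be a probability measure with $V$ finite and convex. Suppose that $D_{KL}(\nu\|\gamma)\le\ell$ and $\operatorname{Cov}(\nu)\succeq I/16$. For each $0<\tau\le1/2$, there is a coupling of $Z\sim\nu$ and $G\sim\gamma$ with
$$
\Big\|\mathbb E[Z-\bar\nu\mid G]-\frac{\sqrt\tau}{32}\,G\Big\|_{L^2}\le64\sqrt\ell\,\tau^{3/2}. \tag{6}
$$

*Proof.* Put $\eta=1/32$ and let $T$ be the map in (T1), so that $0\preceq\nabla T\preceq I$. As in Talagrand's proof of the transport inequality [18], a change of variables and Gaussian integration by parts give
$$
D_{KL}(\nu\|\gamma)=\int\Big[\tfrac12\|T(x)-x\|^2+\operatorname{tr}(\nabla T-I)-\ln\det\nabla T\Big]d\gamma(x).
$$
Since $y-1-\ln y\ge(1-y)^2/2$ on $(0,1]$, we get $\int\|\nabla T-I\|_F^2\,d\gamma\le2\ell$.

Let $B$ be a standard Brownian motion with filtration $\mathcal F_t$, and set $Z=T(B_1)$. Then
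$$
Z-\bar\nu=\int_0^1M_t\,dB_t,\qquad M_t=\mathbb E[\nabla T(B_1)\mid\mathcal F_t].
$$
The Gaussian Poincaré inequality gives
$$
M_0\succeq\int(\nabla T)^2d\gamma\succeq\operatorname{Cov}(\nu)\succeq2\eta I. \tag{7}
$$

*Step 1: a fourth-moment bound.* Let $A_t=M_t-M_0$. Then $\|A_1\|_{\rm op}\le1$ and $\mathbb E\operatorname{tr}A_1^2\le2\ell$. Conditioning on $\mathcal F_t$ multiplies the squared norm of a degree-$n$ Hermite component by $t^n$. Since $A_1$ is centered, $\mathbb E\operatorname{tr}A_t^2\le2\ell t$.

We have $dA_t=\sum_iN_i\,dB_t^i$ with the symmetric matrices
$$
N_i=(1-t)^{-1}\mathbb E[A_1(B_1^i-B_t^i)\mid\mathcal F_t].
$$
Bessel's inequality gives $\sum_i\|N_iy\|^2\le\|y\|^2/(1-t)$ for every vector $y$. Thus $\sum_iN_i^2\preceq2I$ for $t\le1/2$. By Itô's formula, the drift of $\operatorname{tr}A_t^4$ is
$$
\sum_i\big[4\operatorname{tr}(A_t^2N_i^2)+2\operatorname{tr}(A_tN_iA_tN_i)\big]\le6\sum_i\operatorname{tr}(A_t^2N_i^2)\le12\operatorname{tr}A_t^2 .
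$$
Consequently,
$$
\mathbb E\operatorname{tr}A_t^4\le12\ell t^2\qquad(t\le1/2). \tag{8}
$$

*Step 2: extracting a Brownian motion.* Applying scalar functions to eigenvalues, set
$$
K_t=\eta\,\max(M_t,\eta)^{-1},\qquad Q_t=(I-K_t^2)^{1/2}.
$$
Then $M_tK_t=\min(M_t,\eta)$. If $M_t$ has $n$ eigenvalues below $\eta$, then (7) and the min–max principle show that $A_t$ has at least $n$ eigenvalues below $-\eta$. Therefore
$$
\|M_tK_t-\eta I\|_F^2\le\eta^2n\le\eta^{-2}\operatorname{tr}A_t^4. \tag{9}
$$

Let $B'$ be an independent Brownian motion. Define $dW=K\,dB+Q\,dB'$ and $dW'=Q\,dB-K\,dB'$. By Lévy's characterization, $W$ and $W'$ are independent standard Brownian motions. Since $dB=K\,dW+Q\,dW'$,
$$
Z-\bar\nu=\eta W_\tau+\int_0^\tau(MK-\eta I)\,dW+\int_0^\tau MQ\,dW'+\int_\tau^1M\,dB .
$$
Every bounded function of $W_\tau$ is a constant plus a stochastic integral against $W$ over $[0,\tau]$. So the last two terms have conditional mean zero given $W_\tau$. By (8) and (9), the first integral has squared $L^2$ norm at most $4\eta^{-2}\ell\tau^3$. Taking $G=W_\tau/\sqrt\tau$ proves (6). ∎

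### C. A Point of Small Curvature

We now observe a random slope $a_J$ through Gaussian noise. Inequality (4) limits how much of its variance can be explained each time the signal-to-noise ratio doubles. The exponent $3/2$ in (6) makes these limits summable.

**Theorem 1 (Flat Point of a Log-Sum-Exp Function).** For every function (3) on $\mathbb R^m$ with at most $k$ terms, there are a point $u$ and a linear subspace $E$ such that
$$
\|u\|\le\sqrt{2\ln k},\qquad\operatorname{codim}E\le\ln k,\qquad\operatorname{tr}\big(P_E\nabla^2f(u)P_E\big)\le C\ln k .
$$

*Proof.* Take $E,\nu,u,q$ from Lemma 1. Let $J\sim q$ and $X=P_E(a_J-\bar a_q)$. The trace in question is $\delta^2:=\mathbb E\|X\|^2$, and we may assume $\delta^2\ge\ell$.

Let $Y_t$ and $x_t$ be as in (T3), with a Brownian motion in $E$ independent of $J$. Set
$$
\psi(t)=\mathbb E\|x_t\|^2,\qquad h_t=\mathbb E[x_t\mid J].
$$
The function $\psi$ is nondecreasing, and $\psi(0+)=0$ by Bayes' formula and bounded convergence. Moreover,
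$$
\mathbb E\langle X,h_t\rangle=\psi(t),\qquad\mathbb E\|h_t\|^2\le\psi(t), \tag{10}
$$
$$
\mathsf I(J;Y_{[0,t]})=\tfrac12\int_0^t(\delta^2-\psi(s))\,ds\le\tfrac12t\delta^2. \tag{11}
$$

*Step 1: test measures.* Fix $0<s\le1/4$ and put $\tau=s^{2/3}\le1/2$. By (T3), the vector $G=s^{-1/2}(Y_s-\int_0^sx_t\,dt)$ is standard Gaussian in $E$, and
$$
\mathbb E[G\mid J]=s^{-1/2}\int_0^s(X-h_t)\,dt .
$$
Identify $v+E$ with $E$. Given $G$, draw $Z\sim\nu$ according to Lemma 2, independently of everything else. Also draw a fresh sample $J'$ from the posterior of $J$ given $Y_{[0,2s]}$.

For each $j$, apply (4) to the conditional laws of $J'$ and $Z$ given $J=j$, and average over $j\sim q$. The marginal laws of $J'$ and $Z$ are $q$ and $\nu$, so the averaged divergences are mutual informations. Also $Z-u\in E$ and $P_E\,\mathbb E[a_{J'}-\bar a_q\mid J]=h_{2s}$. Data processing and (11) now give
$$
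\mathbb E\big\langle h_{2s},\mathbb E[Z-u\mid J]\big\rangle\le\mathsf I(J;J')+\mathsf I(J;Z)\le\tfrac32s\delta^2. \tag{12}
$$

*Step 2: a doubling inequality.* For $t\le s$, (10) implies
$$
\mathbb E\langle h_{2s},X-h_t\rangle\ge\psi(2s)-\tfrac12\big(\psi(2s)+\psi(t)\big)\ge\tfrac12\big(\psi(2s)-\psi(s)\big).
$$
By (6) and Cauchy–Schwarz, the left side of (12) is therefore at least
$$
\frac{\sqrt{\tau s}}{64}\big(\psi(2s)-\psi(s)\big)-64\sqrt\ell\,\tau^{3/2}\delta .
$$
Using $\tau=s^{2/3}$ and $\sqrt\ell\le\delta$, we conclude that
$$
\psi(2s)-\psi(s)\le Cs^{1/6}\delta^2. \tag{13}
$$

*Step 3: summation.* Summing (13) over $s=s_0/2,s_0/4,\dots$ gives $\psi(s_0)\le Cs_0^{1/6}\delta^2$. Choose an absolute constant $s_0\in(0,1/2]$ for which this is at most $\delta^2/2$. Then (11) yields
$$
\ell\ge\mathsf H(J)\ge\mathsf I(J;Y_{[0,s_0]})\ge s_0\delta^2/4 . \qquad\blacksquare
$$

### D. The Optimal Gain

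Two more lemmas are needed. The first is a volume bound for large $k$, and it does not use Assumption 1.

**Lemma 3 (Volume Bound).** $\Gamma(m,k)\le2mk^{2/m}$.

*Proof.* Take $r=1$ and suppose $\Delta>0$. If $z_j$ maximizes $w_j$ on $\mathcal B$, then $w_j(u)\le e^{-\Delta\|u-z_j\|^2/2}$ there. The weights sum to one, and $\mathcal B$ contains a cube of side $2/\sqrt m$. Integrating gives $(2/\sqrt m)^m\le k(2\pi/\Delta)^{m/2}$. ∎

The second lemma supplies the extremal functions.

**Lemma 4 (Lattice Construction).** Let $n\ge1$ be real and put $\lambda=\ln(e+m/n)$. There is a function (3) with
$$
\nabla^2f\succeq c\,\frac{(\lambda n)^2}{n+m}\,I
$$
on the unit ball. It has at most $e^{C_2\lambda n}$ terms, and at most $(C_3n/m)^{m/2}$ terms if $n\ge m$. Here $C_2$ and $C_3$ are absolute constants.

*Proof.* Put $\epsilon=e^{-\lambda}=n/(en+m)$.

*Step 1: one coordinate.* For $t\in\mathbb R$, let $\zeta$ be integer-valued with $\Pr(\zeta=z)\propto e^{-\lambda(z-t)^2}$. We claim that
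$$
\operatorname{Var}\zeta\ge c\epsilon,\qquad\mathbb E(\zeta-\mathbb E\zeta)^4\le C\operatorname{Var}\zeta,\qquad\mathbb E(\zeta-t)^2\le C(\epsilon+t^2). \tag{14}
$$
By integer shifts and reflection, it suffices to treat $0\le t\le1/2$. Let $\rho=e^{-\lambda(1-2t)}\in[\epsilon,1]$. For $z\ne0$,
$$
\Pr(\zeta=z)\le\rho\,e^{1-|z|}\Pr(\zeta=0),
$$
with equality at $z=1$. Hence $\Pr(\zeta=0)\ge c$, $\operatorname{Var}\zeta\ge c\rho$, and $\mathbb E\zeta^2\le\mathbb E\zeta^4\le C\rho$. The power series of $\cosh$ gives
$$
\rho\le2\epsilon\cosh(2\lambda t)\le2\epsilon(1+4t^2\cosh\lambda)\le2\epsilon+8t^2 .
$$
These estimates imply (14).

*Step 2: truncation.* Fix $\|u\|\le1$ and a unit vector $\theta$. Let $\zeta\in\mathbb Z^m$ have independent coordinates as above, with $t_i=\sqrt n\,u_i$. Put $\omega=\zeta-\mathbb E\zeta$, $Y=\langle\omega,\theta\rangle$ and $V=\mathbb EY^2\ge c\epsilon$.

Since $m\epsilon\le n$, (14) gives $\mathbb E\|\omega\|^2\le Cn$ and $\|\mathbb E\zeta\|^2\le Cn$. By independence,
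$$
\mathbb E\big[Y^2\|\omega\|^2\big]=\sum_i\theta_i^2\Big(\mathbb E\omega_i^4+\mathbb E\omega_i^2\sum_{l\ne i}\mathbb E\omega_l^2\Big)\le CnV .
$$
Let $S=\{z\in\mathbb Z^m:\|z\|^2\le C_1n\}$. For a large absolute constant $C_1$, the event $\zeta\notin S$ forces $\|\omega\|^2\ge C_1n/4$, and Markov's inequality gives
$$
\Pr(\zeta\notin S)\le\tfrac14,\qquad\mathbb E[Y^2;\zeta\notin S]\le\tfrac V4 .
$$
Since $\mathbb EY=0$, Cauchy–Schwarz gives $|\mathbb E[Y;\zeta\in S]|\le\sqrt V/4$. Therefore $\operatorname{Var}(Y\mid\zeta\in S)\ge3V/4-V/9\ge V/2$. The function
$$
f(u)=\ln\sum_{z\in S}\exp\big(2\lambda\sqrt n\,\langle z,u\rangle-\lambda\|z\|^2\big)
$$
has Hessian $4\lambda^2n\operatorname{Cov}(\zeta\mid\zeta\in S)\succeq c\lambda^2n\epsilon I$, as required.

*Step 3: counting.* For every $\mu>0$,
$$
|S|\le e^{\mu C_1n}\Big(\sum_{z\in\mathbb Z}e^{-\mu z^2}\Big)^m .
$$
For $\mu=\lambda$ the sum is at most $1+4\epsilon$, which gives the first count. For $\mu=m/n$ it is at most $1+\sqrt{\pi n/m}$, which gives the second. ∎

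**Theorem 2 (Optimal Gain in the Identifiable Regime).** For all $m\ge1$ and $k\ge2m+1$,
$$
\Gamma_{\rm id}(m,k)\asymp m\big(k^{1/m}-1\big)^2 .
$$
The upper bound holds for all $k\ge2$.

*Proof.* Take $\mathcal B$ to be the unit ball, and write $\Phi=m(k^{1/m}-1)^2\ge\ell^2/m$.

*Upper bound.* Suppose $\ell\le m/2$, and let $f$ be given by Proposition 1(a). Apply Theorem 1 to $z\mapsto f(z/\sqrt{2\ell})$. At some point of $\mathcal B$, the Hessian of $f$ has trace at most $C\ell^2$ on a subspace of dimension at least $m/2$. Hence $\Delta\le C\ell^2/m\le C\Phi$. If $\ell>m/2$, then $mk^{2/m}\le C\Phi$ and Lemma 3 applies.

*Lower bound.* By Proposition 1(b), it suffices to construct a suitable function (3). If $k^{2/m}\ge C_3$, use Lemma 4 with $n=mk^{2/m}/C_3\ge m$. The curvature is at least $cn\ge c\Phi$.

Otherwise $\ell\le Cm$ and $\Phi\le C\ell^2/m$. If $\ell\ge C_2\ln(e+m)$, continuity gives $n\ge1$ with $C_2\lambda n=\ell$. Then $n\le Cm$, and Lemma 4 gives curvature at least $c\ell^2/m$.

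It remains to treat $\ell<C_2\ln(e+m)$. Choose $L>0$ with $\cosh L=m+1$, and set
$$
f(u)=\ln\Big(2m+\sum_{i=1}^m\cosh(Lu_i)\Big).
$$
This function has $2m+1$ terms. On $\mathcal B$ we have $\cosh(Lu_i)\le1+mu_i^2$, so $e^f\le4m$ and the zero slope has weight at least $1/2$. A random variable that vanishes with probability at least $1/2$ has variance at least half its second moment. For a unit vector $\theta$, this gives
$$
\theta^\top\nabla^2f(u)\,\theta\ge\frac{L^2}{2e^{f(u)}}\sum_i\theta_i^2\cosh(Lu_i)\ge\frac{L^2}{8m}\ge\frac{c\ell^2}{m}. \qquad\blacksquare
$$

**Remark 1.** Theorem 2 shows that the order $\ln k$ of the trace in Theorem 1 cannot be lowered. It also shows that some directions must be discarded, since $\Gamma_{\rm id}(1,k)\asymp k^2$.

## V. The Unrestricted Regime

We now drop Assumption 1. An entropy argument gives the upper bound, and a random construction matches its leading constant.

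### A. An Entropy Bound

**Lemma 5 (Entropy Bound).** There is an absolute constant $C_0$ such that, whenever $x:=\ln k+C_0\le m/4$,
$$
\Gamma(m,k)\le(1+m^{-1/3})\,\frac{x}{1-x/m}.
$$

*Proof.* Let $\mathcal B$ be the unit ball and suppose $\Delta>0$. Set $\lambda=m+m^{2/3}$ and $d=\min(\Delta,\lambda)$. Let $U$ have law $\mathcal N(0,I/\lambda)$ conditioned on $\mathcal B$, and draw $J$ with probabilities $w_j(U)$.

Given $J$, the law of $U$ is $(\lambda+d)$-strongly log-concave. By (T2),
$$
V:=\mathbb E\|U-\mathbb E[U\mid J]\|^2\le\frac m{\lambda+d},\qquad\mathsf I(J;U)\ge\frac\lambda2\big(\mathbb E\|U\|^2-V\big).
$$
Each $-\ln w_j$ is nonnegative and $d$-strongly convex. Expanding it about $\mathbb E[U\mid J=j]$ gives $\mathsf H(J\mid U)\ge dV/2$. Finally,
$$
\lambda\,\mathbb E\|U\|^2=\mathbb E[\chi_m^2\mid\chi_m^2\le\lambda]\ge m-m\Pr(\chi^2_{m+2}>\lambda)\ge m-2C_0,
$$
because the tail probability is at most $Ce^{-cm^{1/3}}$. Combining these estimates,
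$$
\ln k\ge\mathsf I(J;U)+\mathsf H(J\mid U)\ge\frac m2-C_0-\frac{(\lambda-d)m}{2(\lambda+d)}=\frac{md}{\lambda+d}-C_0 .
$$
Since $x\le m/4$, this excludes $d=\lambda$. So $d=\Delta$, and rearranging proves the claim. ∎

### B. Normalized Sigmoids

A sum of $k$ exponentials with standard Gaussian slopes is dominated by one term in the direction of that term's slope, unless $k$ is very large. Capping each exponential prevents this and preserves log-concavity. Assumption 1 rules out such caps.

**Lemma 6 (Sigmoid Construction).** For all $m\ge1$ and $k\ge2$,
$$
\Gamma(m,k)\ge\ln(k/m)-C(\ln k)^{3/4}.
$$

*Proof.* We may assume that the right side is positive. Taking $C$ large, we may then assume that $\ell$ and $L:=\ln(k/m)-8\ln\ell$ exceed any prescribed constant. Define $R>0$ by $R^2+R^{3/2}=L$, so that $R$ is large and $R^2\le\ell$.

Let $\varsigma(t)=1/(1+e^{-t})$ and $\phi(t)=e^L\varsigma(t-L)$. The function $\phi$ is log-concave. With $y=\varsigma(t-L)$,
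$$
\phi=e^t(1-y),\qquad\phi'=e^t(1-y)^2,\qquad\phi''=e^t(1-y)^2(1-2y).
$$
For $i=0,1,2$, it follows that
$$
|\phi^{(i)}(t)|\le\min(e^t,e^L),\qquad|\phi^{(i)}(t)-e^t|\le4ye^t. \tag{15}
$$
Also $|\phi'''|\le e^L$.

Draw independent standard Gaussian vectors $g_1,\dots,g_k$, and let $F(u)=k^{-1}\sum_j\phi(\langle g_j,u\rangle)$. For $\|u\|\le R$ and $\|\theta\|=1$, the quantity $S_i=e^{-\|u\|^2/2}\partial_\theta^iF(u)$ is an average of $k$ independent copies of
$$
Y_i=e^{-\|u\|^2/2}\phi^{(i)}(\langle g,u\rangle)\langle g,\theta\rangle^i .
$$
We compare it with $\mu_i=\mathbb E\langle g+u,\theta\rangle^i$. For $i=0,1,2$, these values are $1$, $\langle u,\theta\rangle$ and $1+\langle u,\theta\rangle^2$.

*Bias.* Use (15), the Gaussian shift formula, Cauchy–Schwarz, and $\varsigma(t)^2\le e^{t/\sqrt R}$. This gives
$$
|\mathbb EY_i-\mu_i|\le CR^2\Big(\mathbb E\,\varsigma\big(\langle g,u\rangle-R^{3/2}\big)^2\Big)^{1/2}\le CR^2e^{-R/4}\le R^{-4}.
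$$

*Fluctuations.* For $n\ge2$, (15) and the shift formula give
$$
\mathbb E|Y_i|^n\le e^{L(n-1)}\,\mathbb E|\langle g+u,\theta\rangle|^{in}\le n!\,e^{L(n-1)}(CR^2)^n .
$$
By (T4) and $ke^{-L}=m\ell^8$,
$$
\Pr\big(|S_i-\mathbb EY_i|>R^{-4}\big)\le2\exp(-cke^{-L}R^{-12})\le2e^{-cm\ell^2}.
$$

*Uniformity.* Take $k^{-2}$-nets for $u$ and for $\theta$, with at most $k^{6m}$ pairs in total. With probability greater than $1/2$, all three deviations are at most $R^{-4}$ at every pair.

With probability at least $1/2$, we also have $k^{-1}\sum_j(1+\|g_j\|)^3\le Cm^{3/2}$. In that case $S_i-\mu_i$ is Lipschitz in $(u,\theta)$ with constant $Ce^Lm^{3/2}\le Ck^{3/2}$. Since $Ck^{-1/2}\le R^{-4}$, some choice of the $g_j$ satisfies $|S_i-\mu_i|\le3R^{-4}$ for all $u$, $\theta$ and $i$. For this choice,
$$
\partial_\theta^2\ln F(u)=\frac{S_2}{S_0}-\Big(\frac{S_1}{S_0}\Big)^2\ge1-CR^{-2}.
$$
Proposition 1(b) gives a model on the ball of radius $R$ with $R^2\Delta\ge R^2-C\ge L-\ell^{3/4}-C$. ∎

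**Theorem 3 (Optimal Unrestricted Gain).** For all $m\ge1$ and $k\ge(m+1)^2$,
$$
\Gamma(m,k)\asymp m\big(k^{2/m}-1\big).
$$
The upper bound holds for all $k\ge2$. If $m\to\infty$ with $\ln k/\ln m\to\infty$ and $\ln k/m\to0$, then
$$
\Gamma(m,k)=(1+o(1))\ln k .
$$

*Proof.* If $\ell+C_0\le m/4$, Lemma 5 gives $\Gamma\le C\ell\le Cm(k^{2/m}-1)$. Otherwise $\ell\ge cm$, and Lemma 3 gives the upper bound.

If $\ell\ge m$, the lower bound follows from Theorem 2. The same is true when $k$ is below an absolute constant, because $m$ is then bounded and $k\ge2m+1$. In the remaining case $m(k^{2/m}-1)\asymp\ell$ and $\ln(k/m)\ge\ell/2$, so Lemma 6 applies. The asymptotic statement follows from Lemmas 5 and 6. ∎

### C. Consequences for the Safety Bound

We return to the residual $G_c/(\beta\kappa)$ of [1], with $G_c$, $\beta$ and $\mathcal B$ common to the context-aware and context-blind Planners.

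**Corollary 1 (Contexts Needed to Halve the Residual).**

(a) Under Assumption 1 with $k\le e^m$, every context $j$ satisfies
$$
\kappa_j-\Lambda_{\rm marg}\le\sigma^2\le\frac{C(\ln k)^2}{mr^2}.
$$

(b) Let the marginal be an isotropic Gaussian, and let $\mathcal B=\{p\ge e^{-D/2}\max p\}$ with $1\le D\le m$. Let $k^*$ be the least number of contexts with which every context can have $\kappa_j\ge2\kappa_{\rm marg}$, and so at most half the context-blind residual. Then
$$
\ln k^*\asymp\begin{cases}\sqrt{Dm}&\text{under Assumption 1},\\ D+\ln m&\text{without it}.\end{cases}
$$
In the second case, $k^*=m^{1+o(1)}$ for fixed $D$ as $m\to\infty$.

*Proof.* *(a)* All the $\kappa_j$ coincide under Assumption 1. Combine (1), Proposition 1(a) and Theorem 2.

*(b)* Here $\kappa_{\rm marg}=\Lambda_{\rm marg}=D/r^2$. By (1), the requirement is exactly $r^2\Delta\ge D$. Proposition 1(b) realizes all our constructions with this marginal.

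Under Assumption 1, Theorem 2 forces $\ln k\ge m\ln(1+c\sqrt{D/m})\ge c\sqrt{Dm}$. It also shows that $k=\lceil e^{C\sqrt{Dm}}\rceil$ suffices.

Without Assumption 1, Proposition 1(c) and Theorem 3 force $k>m$ and $\ln k\ge cD$. By Theorem 3, $k=\lceil(m+1)^2e^{CD}\rceil$ suffices. For fixed $D$ and $\epsilon>0$, Lemma 6 shows that $k=\lceil m^{1+\epsilon}\rceil$ suffices for large $m$. ∎

## VI. Conclusion

When Li's identifiable-regime condition holds at each of $k\le e^m$ contexts, the curvature gain it certifies on a ball of radius $r$ is $O((\ln k)^2/(mr^2))$. This order is attained for $k\ge2m+1$. For $(m+1)^2\le k\le e^m$, removing the condition multiplies the best possible gain by a factor of order $m/\ln k$. The reason is that the condition forces softmax posterior weights, and Theorem 1 shows that every log-sum-exp function is nearly flat somewhere in most directions.

**Scope and open cases.** Our results concern the curvature term in the safety bound of [1], and do not bound how often a controller violates its constraints. The constant obtained in Theorem 1 is very large, so the results describe scaling in $m$ and $k$ and give no numerical prediction for planar experiments. Theorem 2 does not cover models that satisfy the condition at only one context. We also leave open the order of $\Gamma_{\rm id}$ for $m<k\le2m$, and that of $\Gamma$ when $k>m$ and $k=m^{1+o(1)}$.
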